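# A short proof of the minimax upper bounds for localising a jump in a Poisson process with a known baseline intensity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A Poisson process is observed on $[0,1]$. Its intensity starts at a known constant value and jumps at most once, and the jump is to be located. In [Fromont et al., preprint], Fromont, Grela and Le Guével treat this as a multiple testing problem. Their Theorems 1 to 4 bound the error rates of four procedures, designed for a jump height that is either known, or unknown but bounded. This note derives the four theorems from one elementary maximal inequality, for the same procedures and under the same assumptions.

Let $N$ be a Poisson process on $[0,1]$ with intensity $\lambda$ with respect to $L\,dt$, where $L$ is known. Write $P_\lambda$ for its law and $N(s,t]$ for its number of points in $(s,t]$. The baseline $\lambda_0>0$ is known, and we put $\lambda_{\delta,\tau}=\lambda_0+\delta\mathbb 1_{(\tau,1]}$. A set of heights $\mathcal D\subset(-\lambda_0,+\infty)\setminus\{0\}$ determines the classes
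$$\mathcal S=\{\lambda_{\delta,\tau}:\delta\in\mathcal D,\ \tau\in(0,1)\},\qquad \overline{\mathcal S}=\mathcal S\cup\{\lambda_0\},$$
where the constant intensity $\lambda_0$ is assigned the location $\tau=1$. For $M$ in $\mathbb N^*$ and $t_k=k/M$, the hypotheses to be tested are
$$H_k=\{\lambda_{\delta,\tau}:\delta\in\mathcal D,\ \tau\in[t_k,1]\},\qquad k=1,\dots,M.$$

A multiple test is a data-dependent set $\mathcal R$ of rejected hypotheses. Let $d_2$ be the distance of $\mathbb L_2([0,1])$ and $\mathcal F_r(\lambda)=\{H_k:d_2(\lambda,H_k)\ge r\}$. As in [Fromont et al., 2016], $\mathcal R$ is assessed by its Family-Wise Error Rate and its Family-Wise Separation Rate:
$$\mathrm{FWER}(\mathcal R)=\sup_{\lambda\in\overline{\mathcal S}}P_\lambda(\exists k:\ \lambda\in H_k,\ H_k\in\mathcal R),$$
$$\mathrm{FWSR}_\beta(\mathcal R,\mathcal S)=\inf\Big\{r>0:\ \inf_{\lambda\in\mathcal S}P_\lambda(\mathcal F_r(\lambda)\subset\mathcal R)\ge1-\beta\Big\}.$$
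The minimax rate $\mathrm{mFWSR}_{\alpha,\beta}(\mathcal S)$ is the infimum of $\mathrm{FWSR}_\beta(\mathcal R,\mathcal S)$ under the constraint $\mathrm{FWER}(\mathcal R)\le\alpha$. Each theorem below therefore bounds the minimax rate as well.

All four procedures come from single tests $\phi_1,\dots,\phi_M$ through the closure method of [Marcus et al., 1976]. Here the closure of these tests is
$$\mathcal R=\{H_k:k>\hat k\},\qquad \hat k=\max\big(\{0\}\cup\{k:\phi_k=0\}\big).\tag{1}$$
For a statistic $Y$, we set $q_u(Y)=\inf\{x:P_{\lambda_0}(Y\le x)\ge u\}$. If $Y$ only depends on the points in $[0,t_k]$, this is its $u$-quantile under every intensity in $H_k$.

The difficulty is to show that all the tests located far enough beyond $\tau$ reject simultaneously, with a bound free of $M$. For Theorems 1 and 4, the original proofs separate positive from negative jumps and rely on the results of [Pyke, 1959], complemented in Theorem 4 by a formula of [Loader, 1990]. For Theorems 2 and 3, they group the indices into $\lceil\log_2L\rceil$ blocks and apply on each block the oscillation inequalities of [Le Guével, 2021], for the compensated process and, in Theorem 3, for its square martingale. The proofs of Theorems 1 to 3 also call on the detection results of [Fromont et al., 2021]. We know of no other proof.

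None of these tools is needed here. We enclose the compensated process, started at $\tau$, between two straight lines whose slopes are proportional to the true height. This single event handles every index, both signs and all four procedures. The same inequality, applied under the baseline, bounds all the critical values. Completing a square reduces the quadratic statistic of Theorem 3 to a count. As a by-product, the constants grow like $\sqrt{\log(1/\beta)}$ as $\beta\to0$, whereas those in the original proofs grow like $\beta^{-1/2}$.

The maximal inequality is classical. It comes from [Ville, 1939] and belongs to the line-crossing inequalities surveyed in [Howard et al., 2020], who stress that such inequalities contain fixed-time tail bounds; see also [Chen, 2012] for Poisson processes. Starting a maximal inequality at the true change-point is a familiar device in change-point estimation, for instance in [Bai, 1994] with a Hájek–Rényi inequality. From [Fromont et al., preprint] we keep the procedures, the argument for the FWER and the choice of the window on which each test is examined. The matching lower bounds are recalled for context only, and are neither used nor reproved.

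## 2 Minimax multiple test for a jump of known height

Take $\mathcal D=\{\delta^*\}$ and denote the class $\mathcal S$ by $\mathcal S[\lambda_0,\delta^*]$. For $\delta\ne0$, let
$$W_\delta(s,t)=\operatorname{sgn}(\delta)\big(N(s,t]-\lambda_0L(t-s)\big)-\frac{|\delta|}{2}L(t-s),\qquad S_{\delta,k}=\sup_{0<s<t_k}W_\delta(s,t_k).$$
The procedure $\mathcal R_1$ is the closure of the tests that reject $H_k$ when $S_{\delta^*,k}>q_{1-\alpha}(S_{\delta^*,k})$.

The following lemma is the only concentration inequality used in this note.

**Lemma 1** (Linear envelope)**.** *Assume that $\lambda$ equals a constant $\mu\in(0,R]$ on an interval $(c,d]\subset[0,1]$. Fix $z\in\{c,d\}$, $a\in(0,R]$ and $\varepsilon\in(0,1)$. With $P_\lambda$-probability at least $1-\varepsilon$, all the intervals $(s,t]\subset(c,d]$ having $z$ as an endpoint satisfy*
$$\big|N(s,t]-\mu L(t-s)\big|\le aL(t-s)+\frac Ra\log\frac2\varepsilon .$$

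**Theorem 1** (Minimax upper bound, known height)**.** *Let $L\ge1$, $\alpha,\beta\in(0,1)$, $\lambda_0>0$ and $\delta^*\in(-\lambda_0,+\infty)\setminus\{0\}$. Put $R=\max(\lambda_0,\lambda_0+\delta^*)$. For every $M$ in $\mathbb N^*$, $\mathrm{FWER}(\mathcal R_1)\le\alpha$ and*
$$\mathrm{FWSR}_\beta(\mathcal R_1,\mathcal S[\lambda_0,\delta^*])\le\min\Big(|\delta^*|,\frac{C_1}{\sqrt L}\Big),\qquad C_1=\sqrt{16R\log\frac2\alpha+192R\log\frac2\beta}.$$

When $\alpha+\beta<1$, the order $L^{-1/2}$ is optimal for large $L$ by Proposition 1 of [Fromont et al., preprint].

## 3 Minimax multiple tests for a jump of unknown height

For $R>\lambda_0$, take $\mathcal D=(-\lambda_0,R-\lambda_0]\setminus\{0\}$ and denote the class $\mathcal S$ by $\mathcal S[\lambda_0,R]$. Let $J=\lfloor\log_2L\rfloor$ and $u_\alpha=\alpha/J$. For $j=1,\dots,J$, consider the window lengths and counts
$$\ell_{j,k}=2^{-j}t_k,\qquad N_{j,k}=N(t_k-\ell_{j,k},t_k].$$
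The procedure $\mathcal R_2^{(1)}$ is the closure of the tests that reject $H_k$ when, for some $j$,
$$N_{j,k}\notin\big[q_{u_\alpha/2}(N_{j,k}),\ q_{1-u_\alpha/2}(N_{j,k})\big].$$

**Theorem 2** (Minimax upper bound, counting statistics)**.** *Let $L\ge3$, $\alpha,\beta\in(0,1)$ and $R>\lambda_0>0$. For every $M$ in $\mathbb N^*$, $\mathrm{FWER}(\mathcal R_2^{(1)})\le\alpha$ and*
$$\mathrm{FWSR}_\beta(\mathcal R_2^{(1)},\mathcal S[\lambda_0,R])\le\min\big(\max(\lambda_0,R-\lambda_0),\ \rho_L\big),$$
*where, for a constant $C(\alpha,\beta,R)$,*
$$\rho_L=\sqrt{\frac{2R^2+16R\log(10J/\alpha)+192R\log(2/\beta)}{L}}\le C(\alpha,\beta,R)\sqrt{\frac{\log\log L}{L}}.\tag{2}$$

The second procedure uses the quadratic statistics
$$T_{j,k}=\frac{N_{j,k}^2-N_{j,k}}{L^2\ell_{j,k}}-\frac{2\lambda_0}{L}N_{j,k}+\lambda_0^2\,\ell_{j,k}.$$
It is the closure $\mathcal R_2^{(2)}$ of the tests that reject $H_k$ when $T_{j,k}>q_{1-u_\alpha}(T_{j,k})$ for some $j$.

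**Theorem 3** (Minimax upper bound, quadratic statistics)**.** *Under the assumptions of Theorem 2, the same conclusions hold for $\mathcal R_2^{(2)}$, with the same $\rho_L$.*

When $\alpha+\beta<1/2$, the order $\sqrt{\log\log L/L}$ is optimal for large $L$ by Proposition 2 of [Fromont et al., preprint]. In (2), the iterated logarithm comes only from the corrected level $\alpha/J$. Requiring simultaneous rejection does not contribute to it.

## 4 Heights bounded away from zero and confidence intervals for the jump location

For $R>\lambda_0$ and $0<\Delta<\min(\lambda_0,R-\lambda_0)$, take $\mathcal D=(-\lambda_0,-\Delta]\cup[\Delta,R-\lambda_0]$ and denote the class $\mathcal S$ by $\mathcal S_{\ge\Delta}[\lambda_0,R]$. The procedure $\mathcal R_3$ is the closure of the tests that reject $H_k$ when $S_{\gamma,k}>q_{1-\alpha/2}(S_{\gamma,k})$ for some $\gamma\in\{-\Delta,\Delta\}$.

**Theorem 4** (Minimax upper bound, height at least $\Delta$)**.** *Let $L\ge1$, $\alpha,\beta\in(0,1)$, $R>\lambda_0>0$ and $0<\Delta<\min(\lambda_0,R-\lambda_0)$. For every $M$ in $\mathbb N^*$, $\mathrm{FWER}(\mathcal R_3)\le\alpha$ and*
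$$\mathrm{FWSR}_\beta(\mathcal R_3,\mathcal S_{\ge\Delta}[\lambda_0,R])\le\min\Big(\max(\lambda_0,R-\lambda_0),\frac{C_3}{\sqrt L}\Big),\qquad C_3=\sqrt{\frac{16R^2}{\Delta}\log\frac4\alpha+192R\log\frac2\beta}.$$

When $\alpha+\beta<1$, the order $L^{-1/2}$ is again optimal for large $L$, by Proposition 3 of [Fromont et al., preprint]. As observed in Section 4 of that paper, such bounds yield confidence intervals for $\tau$, of length of order $1/L$ when $M$ is of order $L$.

**Corollary 1.** *In the setting of Theorem 1, put $C=C_1$ and $\Delta=|\delta^*|$. In that of Theorem 4, put $C=C_3$. In either case let $\hat\tau=\hat k/M$, with $\hat k$ as in (1). For every $\lambda$ in $\overline{\mathcal S}$,*
$$P_\lambda\Big(\hat\tau-\frac{C^2}{\Delta^2L}\le\tau<\hat\tau+\frac1M\Big)\ge1-\alpha-\beta .$$

## 5 Proofs

In each of the three settings, the numbers $\lambda_0$, $\lambda_0+\delta$ and $|\delta|$ belong to $(0,R]$ for all $\delta$ in $\mathcal D$.

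We use the maximal inequality of [Ville, 1939], which in this form is also Doob's inequality: a nonnegative right-continuous martingale $Z$ with $Z_0=1$ satisfies $\mathbb P(\sup_vZ_v\ge x)\le1/x$ for all $x>0$.

### 5.1 Proof of Lemma 1

Suppose that $z=c$. Put $X_v=N(c,c+v]-\mu Lv$ for $0\le v\le d-c$, and let $\theta=\pm a/R$. Since $N$ has independent Poisson increments,
$$Z_v=\exp\big(\theta X_v-\mu Lv(e^\theta-1-\theta)\big)$$
is a martingale with $Z_0=1$. As $|\theta|\le1$, we have $\mu(e^\theta-1-\theta)\le R\theta^2=a|\theta|$. Hence, with probability at least $1-\varepsilon/2$,
$$\theta X_v\le a|\theta|Lv+\log(2/\varepsilon)\qquad\text{for all }v.$$
Dividing by $|\theta|$ and taking a union bound over the two signs of $\theta$ gives the claim.

If $z=d$, apply this to the reversed Poisson process $v\mapsto N[d-v,d)$. The bound is continuous in $v$, so it passes to the left limits, which almost surely are the counts $N(d-v,d]$. $\square$

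### 5.2 A bound for closed procedures

**Lemma 2.** *Let $\mathcal R$ be the closure of tests $\phi_k$ of level $\alpha$ for $H_k$, and let $K\ge0$. Assume that for every $\lambda_{\delta,\tau}$ in $\mathcal S$ and every $k$ with $L\delta^2(t_k-\tau)>8K$, there is an $s$ in $[\tau,(\tau+t_k)/2]$ such that*
$$\phi_k=0\ \Longrightarrow\ |\delta|\,W_\delta(s,t_k)\le K.\tag{3}$$
*Then $\mathrm{FWER}(\mathcal R)\le\alpha$ and*
$$\mathrm{FWSR}_\beta(\mathcal R,\mathcal S)\le\min\Big(\sup_{\delta\in\mathcal D}|\delta|,\ \rho\Big),\qquad \rho=\sqrt{\frac{8K+192R\log(2/\beta)}{L}}.$$

*Proof of Lemma 2.* If a true hypothesis is rejected, then by (1) $\phi_k=1$ for the largest $k$ such that $H_k$ is true. This has probability at most $\alpha$.

Now fix $\lambda=\lambda_{\delta,\tau}$ in $\mathcal S$. Since $\lambda_{\delta,\max(\tau,t_k)}$ belongs to $H_k$,
$$d_2(\lambda,H_k)^2\le\delta^2(t_k-\tau)_+.\tag{4}$$
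Thus $\mathcal F_r(\lambda)$ is empty for $r>|\delta|$, which gives the first term of the minimum.

Put $Y_t=N(\tau,t]-(\lambda_0+\delta)L(t-\tau)$. Lemma 1 on $(\tau,1]$, with $z=\tau$ and $a=|\delta|/12$, provides an event $\Omega$ of probability at least $1-\beta$ on which
$$|Y_t|\le\frac{|\delta|}{12}L(t-\tau)+\frac{12R}{|\delta|}\log\frac2\beta\qquad\text{for all }t\in[\tau,1].$$
For $\tau\le s\le t$, we have $W_\delta(s,t)=|\delta|L(t-s)/2+\operatorname{sgn}(\delta)(Y_t-Y_s)$. So on $\Omega$, for all $t\in[\tau,1]$ and all $s\in[\tau,(\tau+t)/2]$,
$$|\delta|\,W_\delta(s,t)\ge\Big(\frac14-\frac1{12}-\frac1{24}\Big)L\delta^2(t-\tau)-24R\log\frac2\beta=\frac{L\delta^2(t-\tau)}8-24R\log\frac2\beta .$$
The right-hand side exceeds $K$ when $\delta^2(t-\tau)>\rho^2$. By (3), on $\Omega$,
$$\phi_k=1\quad\text{for every }k\text{ such that }\delta^2(t_k-\tau)>\rho^2.\tag{5}$$
These indices form a final segment of $\{1,\dots,M\}$, so $\mathcal R$ rejects all the corresponding hypotheses. By (4), they include $\mathcal F_r(\lambda)$ for every $r>\rho$. $\square$

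All the single tests of Sections 2 to 4 have level $\alpha$, by the definition of quantiles and a union bound. It only remains to check (3).

### 5.3 Proof of Theorem 1

Let $0<|\gamma|\le R$ and $\varepsilon\in(0,1)$. Lemma 1 under $P_{\lambda_0}$ on $(0,t_k]$, with $z=t_k$ and $a=|\gamma|/2$, gives
$$q_{1-\varepsilon}(S_{\gamma,k})\le\frac{2R}{|\gamma|}\log\frac2\varepsilon.\tag{6}$$
If $0<\tau<t_k$ and the test of $H_k$ accepts, then $W_{\delta^*}(\tau,t_k)\le S_{\delta^*,k}\le q_{1-\alpha}(S_{\delta^*,k})$. Hence (3) holds with $s=\tau$ and $K=2R\log(2/\alpha)$, and Lemma 2 concludes. $\square$

### 5.4 Proof of Theorems 2 and 3

Take $K=2R\log(10/u_\alpha)+R^2/4$, and let $\lambda_{\delta,\tau}\in\mathcal S[\lambda_0,R]$ and $k$ satisfy $L\delta^2(t_k-\tau)>8K$. Since $8K\ge2R^2\ge2\delta^2$,
$$2^{-J}t_k<2/L<t_k-\tau<t_k .$$
So there is a $j$ in $\{1,\dots,J\}$ for which $\ell=\ell_{j,k}$ satisfies $\ell\le t_k-\tau<2\ell$. The point $s=t_k-\ell$ then lies in $[\tau,(\tau+t_k)/2]$. Write
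$$n=N_{j,k}=N(s,t_k],\qquad m=\lambda_0L\ell,\qquad b=\frac{|\delta|}2L\ell+\frac{2R}{|\delta|}\log\frac6{u_\alpha}.$$
Lemma 1 under $P_{\lambda_0}$, with $a=|\delta|/2$, gives
$$P_{\lambda_0}(|n-m|>b)\le u_\alpha/3.\tag{7}$$

*Counting test.* By (7), both $q_{u_\alpha/2}(n)$ and $q_{1-u_\alpha/2}(n)$ lie in $[m-b,m+b]$. Acceptance of $H_k$ thus forces $|n-m|\le b$.

*Quadratic test.* Completing the square,
$$L^2\ell\,T_{j,k}=(n-m)^2-n=\Big(n-m-\frac12\Big)^2-m-\frac14 .$$
So $T_{j,k}=f(|n-m-1/2|)$ for a deterministic function $f$ that is strictly increasing on $[0,+\infty)$. By (7), $q_{1-u_\alpha}(T_{j,k})\le f(b+1/2)$. Acceptance of $H_k$ thus forces $|n-m-1/2|\le b+1/2$.

For either test, acceptance implies $|n-m|\le b+1$. Since $6\sqrt e<10$, it then implies
$$|\delta|\,W_\delta(s,t_k)\le|\delta|\Big(b+1-\frac{|\delta|}2L\ell\Big)\le2R\log\frac6{u_\alpha}+R\le K .$$
This is (3), and Lemma 2 gives both theorems with $\rho=\rho_L$. The inequality in (2) follows from $\log J\le1+\log\log L$ and $\log\log L\ge\log\log3>0$. $\square$

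### 5.5 Proofs of Section 4

*Proof of Theorem 4.* Let $\Delta\le|\delta|\le R$, $0<\tau<t_k$ and $\gamma=\operatorname{sgn}(\delta)\Delta$. If the test of $H_k$ accepts, then (6) yields
$$W_\delta(\tau,t_k)\le W_\gamma(\tau,t_k)\le S_{\gamma,k}\le\frac{2R}\Delta\log\frac4\alpha .$$
Hence (3) holds with $s=\tau$ and $K=(2R^2/\Delta)\log(4/\alpha)$, and Lemma 2 concludes. $\square$

*Proof of Corollary 1.* If $\tau\ge\hat\tau+1/M$, then $H_{\hat k+1}$ is true and rejected, which has probability at most $\alpha$. If $\tau<\hat\tau-C^2/(\Delta^2L)$, then $\tau<1$, $\hat k\ge1$, $\phi_{\hat k}=0$ and $\delta^2(t_{\hat k}-\tau)>C^2/L=\rho^2$. By (5), this has probability at most $\beta$. $\square$
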